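# Optimal Regret for Almost Every User in Stochastic Contextual Preference Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic contextual preference bandits, $K$ items are drawn in each round from an unknown distribution on $\mathbb R^d$, the *catalog*. The learner plays a few of them and observes only the relative preference of a *user* $\theta\in\mathbb R^d$. The minimax regret grows as $\sqrt T$. We ask how many users can be this hard when the catalog is arbitrary but fixed.

For every catalog, the regret averaged over users is $O(T^{2/5})$. No faster rate holds for all catalogs, even with larger subsets and full rankings. A small change to the Maximum-Informative-Pair algorithm gives regret $\tilde O(T^{2/5})$ for almost every user, whereas the original can suffer $T^{1/2-o(1)}$ on a constant fraction of users. For $\gamma\in[2/5,1/2]$, the users on whom the modified algorithm has regret exponent at least $\gamma$ form a set of Hausdorff dimension at most $d-5+2/\gamma$. No algorithm can improve this bound.

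## 1 Introduction

Recommender systems often learn from comparisons: they display some items and see which one the user prefers. Saha [1] modeled this with linear scores and items sampled from a possibly infinite catalog. She gave two algorithms, MaxInP and Sta′D, with regret $\tilde O(d\sqrt T)$ and $\tilde O(\sqrt{dT})$, and an $\Omega(\sqrt{dT})$ lower bound for every subset size $q$.

That lower bound chooses the user after the horizon, so that the best items are tied to within about $T^{-1/2}$. A shop, however, has one catalog and many users. *If the catalog is fixed, however unfavorably, what does a typical user cost, and how large is the set of hard users?*

An infinite catalog can contain arbitrarily close ties for every user, so gap-dependent bounds do not settle this. Our results are as follows.

1. We modify MaxInP so that it plays one random duel for each unit of confidence width it accumulates. It keeps its worst-case guarantee and has regret $\tilde O(T^{2/5})$ for every catalog and almost every user. More generally, it attains the exponent
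$$\gamma(\alpha,\beta)=\frac{2}{4+\alpha+\beta},\qquad 0\le\beta\le\alpha\le1,$$
where the unknown parameters $\alpha$ and $\beta$ measure how spread out the users and the catalog are (Thm. 2, Cor. 3).

2. A second algorithm removes all logarithms. Its regret averaged over users is $O(T^{2/5})$ for every catalog (Thm. 4).

3. The rate $T^{2/5}$, every exponent $\gamma(\alpha,\beta)$, and our bound on the dimension of the hard users are optimal. The lower bounds allow any $q$, full rankings and a known catalog (Thm. 8).

4. The improvement requires a different algorithm. On one fixed catalog, every method whose sum of *squared* regrets is polylogarithmic has regret $T^{1/2-o(1)}$ for a constant fraction of users. This includes MaxInP and Sta′D (Thm. 9).

**Related Works.** Later work on utility-based dueling bandits treats other comparison models [2], variance-aware bounds [3], Thompson sampling [4] and the curvature of the link [5]. In our model these guarantees are all of order $\sqrt T$.

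The closest instance-dependent result is that of Sekhari et al. [6, Thm. 3]. Up to complexity factors, it bounds the regret by $\min\{\sqrt T,\min_\epsilon(T_\epsilon+1/\epsilon)\}$, where $T_\epsilon$ counts the rounds with gap at most $\epsilon$. This is still $\sqrt T$ when such gaps have probability of order $\epsilon$ or more. With numerical rewards, fast rates are known for diverse or perturbed contexts [7, 8]. Our $T^{2/5}$ bounds make no regularity assumption on the catalog.

Several ingredients have precedents. Averaging near-ties over directions follows Kaufman's proof of the projection theorem [9]. Balancing random exploration against a regret estimate recalls Epoch-Greedy [10]. Placing hard instances at all scales inside one distribution is standard for individual lower bounds [11]. Lattimore and Szepesvári [12] showed that optimism can miss the best coefficient of $\log T$ in linear bandits; in Thm. 9 the loss is a power of $T$.

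## 2 Preliminaries and Problem Formulation

**Notations.** Let $\mathbb B$ be the unit ball of $\mathbb R^d$, let $x[i]$ be the $i$-th coordinate of $x$, and write $\|x\|_V^2=x^\top Vx$ and $\sigma(u)=1/(1+e^{-u})$. Hausdorff dimension is denoted by $\dim_H$. Constants $C$ may change from line to line and never depend on $T$ or $\theta$.

### 2.1 Problem Setup

Fix $d\ge2$, $2\le q\le K$, a catalog $\mathcal P$ on $\mathbb B$, and a user $\theta\in\mathbb B$. In round $t$ the learner receives $K$ fresh independent draws $\mathcal S_t$ from $\mathcal P$. It plays a nonempty list $\mathcal X_t$ of at most $q$ of them. As in [1], an item may be repeated.

**Feedback Model.** Our algorithms play only duels $(x_t,y_t)$. They observe $o_t\sim\mathrm{Ber}(\sigma(\theta^\top z_t))$, where $z_t=x_t-y_t$. A *random duel* compares the first two items of $\mathcal S_t$.

Our lower bounds give the learner a full Plackett–Luce ranking of $\mathcal X_t$: entries are drawn without replacement with probabilities proportional to $e^{\theta^\top x}$. Winner feedback is a function of this ranking.

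**Objective.** The regret is
$$r_t=\max_{x\in\mathcal S_t}\theta^\top x-\frac1{|\mathcal X_t|}\sum_{x\in\mathcal X_t}\theta^\top x,\qquad R_T(\theta)=\mathbf E_\theta\sum_{t\le T}r_t .$$
Let $\bar R_T$ be the average of $R_T(\theta)$ over uniform $\theta\in\mathbb B$. The *regret exponent* of a user is
$$\Gamma(\theta)=\limsup_{T\to\infty}\frac{\log(1+R_T(\theta))}{\log T}.$$

Let $Z$ be the difference of two independent items. Let $\lambda$ be the smallest *positive* eigenvalue of $B=\mathbf E ZZ^\top$. Almost surely all item differences lie in the range of $B$. We exclude the case $B=0$, in which there is no regret.

**Definition.** Let $A\ge1$ be a constant.

- A distribution $\pi$ of users is *$\alpha$-spread* if $\pi\{|\theta^\top u|\le r\}\le Ar^\alpha$ for all unit vectors $u$ and all $r>0$.
- A catalog is *$\beta$-spread* if $\Pr(0<\|Z\|\le r)\le Ar^\beta$ for all $r>0$.

Every catalog is $0$-spread, and the uniform distribution of users is $1$-spread. The main case is therefore $\gamma(1,0)=2/5$.

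**Remark 1.** If $\pi$ gives every ball of radius $r$ mass $O(r^{d-1+\alpha})$, then it is $\alpha$-spread. Indeed, $O(r^{1-d})$ such balls cover a slab of width $2r$ in $\mathbb B$.

## 3 Dueling Feedback ($q=2$): Algorithms and Analysis

A heuristic explains the exponent. Consider pairs of items at distance $\ell$. Learning to order them by dueling their own near-ties costs about $(T/\ell)^{1/3}$. Learning to order them from random duels costs about $(T\ell)^{1/2}$. The cheaper option is most expensive at $\ell=T^{-1/5}$, where it costs $T^{2/5}$.

For a set of duels, the *MLE* is a maximizer of the likelihood over $\mathbb B$, and the *design matrix* is $I+\sum z_iz_i^\top$. We use the following standard facts (Appendix A).

**Lemma 1.** *Consider adaptively chosen duels with differences $z_i$, and let $\xi_i=o_i-\sigma(\theta^\top z_i)$. For a fixed $U_0\succeq I$, put $U_n=U_0+\sum_{i\le n}z_iz_i^\top$ and $L_n=\log(\det U_n/\det U_0)$.*

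*(a) With probability at least $1-\delta$, for all $n$, $\ \|\sum_{i\le n}\xi_iz_i\|_{U_n^{-1}}\le\frac12\sqrt{L_n+2\log(1/\delta)}$.*

*(b) $\sum_{i\le n}\|z_i\|^2_{U_{i-1}^{-1}}\le3L_n$.*

*(c) If $U_0=I$, the MLE satisfies $\|\hat\theta-\theta\|_{U_n}\le2+20\|\sum_{i\le n}\xi_iz_i\|_{U_n^{-1}}$.*

*(d) Let $z_1,\dots,z_m$ be independent copies of $Z$. With probability at least $1-de^{-\lambda m/32}$, we have $\|z\|_{V^{-1}}^2\le2\|z\|^2/(\lambda m)$ for all $z$ in the range of $B$ and all $V\succeq I+\sum_{i\le m}z_iz_i^\top$.*

### 3.1 Algorithm-1: MaxInP+

**Main Idea.** The confidence widths of the pairs played by MaxInP bound its regret. Spending the same amount on random duels changes that bound only by a constant factor. In return, these duels shrink the widths of nearby pairs, whose own comparisons carry little information.

**Algorithm 1: MaxInP+**

Set $N=\Lambda=0$. In round $t=1,2,\dots$:

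1. If $N<\Lambda$, play a random duel, increase $N$ by one, and end the round.
2. Otherwise compute the MLE $\hat\theta_t$ and design matrix $V_t$ of all past duels. Set $w_t(z)=\eta_t\|z\|_{V_t^{-1}}$, where $\eta_t=2+10\sqrt{d\log(1+4t)+4\log t}$.
3. Let $\mathcal C_t=\{x\in\mathcal S_t:\hat\theta_t^\top(x-y)+w_t(x-y)\ge0\text{ for all }y\in\mathcal S_t\}$.
4. Play $x_t,y_t\in\mathcal C_t$ maximizing $w_t(x_t-y_t)$. Add $v_t=\min\{1,w_t(z_t)\}$ to $\Lambda$.

Steps 3 and 4 use the selection rule of [1]. The algorithm needs no knowledge of $T$, $\mathcal P$, $\alpha$ or $\beta$.

**Theorem 2 (Regret of MaxInP+).** *For every catalog, every user and $T\ge2$, we have $R_T(\theta)=O(d\sqrt T\log T)$. If $\pi$ is $\alpha$-spread and $\mathcal P$ is $\beta$-spread, with $0\le\beta\le\alpha\le1$, then*
$$\int R_T(\theta)\,d\pi(\theta)\le C\,T^{\gamma(\alpha,\beta)}\log^2T,$$
*where $C$ depends only on $d,K,\lambda,A$.*

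*Proof.* Call a round *regular* if it reaches Step 2, and set $v_t=0$ otherwise. By Lem. 1(a,c), the event $E_t=\{\|\hat\theta_t-\theta\|_{V_t}\le\eta_t\}$ fails with probability at most $t^{-2}$.

In a regular round satisfying $E_t$, a best item $x^*$ belongs to $\mathcal C_t$. For either played item $x$,
$$\theta^\top(x^*-x)\le\hat\theta_t^\top(x^*-x)+w_t(x^*-x)\le2w_t(x^*-x)\le2w_t(z_t).$$
Both gaps also lie in $[0,2]$, so
$$r_t\le2v_t,\qquad|\theta^\top z_t|\le2v_t.\tag{1}$$
There are at most $1+\sum_tv_t$ random duels. Hence
$$R_T(\theta)\le4\,\mathbf E_\theta\sum_tv_t+6.$$
Lem. 1(b) gives $\sum_tv_t^2\le G:=3\eta_T^2d\log(1+4T)$. The first claim follows by Cauchy–Schwarz.

For the second claim, set
$$m=\lceil T^{\gamma(\alpha,\beta)}\rceil,\qquad h=\frac1{2m},\qquad\zeta=\eta_T\sqrt{\frac2{\lambda m}}.$$
Random duels are scheduled before the context is seen, so their differences are independent copies of $Z$. Let $F$ be the event of Lem. 1(d) for the first $m$ of them, padding with independent copies if fewer are played. The following contributions to $\mathbf E_\theta\sum_tv_t$ are immediate:

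- Rounds that start with $\Lambda<m$ contribute at most $m+1$.
- Rounds with $v_t>h$ contribute at most $G/h$.
- Failures of $E_t$ or $F$ contribute at most $2+Tde^{-\lambda m/32}\le C$.

In every other regular round, $N\ge m$ and $v_t=w_t(z_t)\le u(z_t)$, where $u(z)=\min\{h,\zeta\|z\|\}$. By (1),
$$v_t\le\sum_z u(z)\,\mathbf 1\big(|\theta^\top z|\le2u(z)\big),$$
where $z$ runs over the differences of the $\binom K2$ pairs in $\mathcal S_t$. The right side does not involve the learner's decisions, so we may average over $\theta$ with $z$ fixed.

Put $r=h/\zeta$. For $z\ne0$, the $\pi$-average of one summand is at most
$$2A\,u(z)^{1+\alpha}\|z\|^{-\alpha}\le2A\,h\zeta^\alpha\min\{1,(r/\|z\|)^\beta\},$$
using $\beta\le\alpha$. Since the catalog is $\beta$-spread,
$$\mathbf E\big[\min\{1,(r/\|Z\|)^\beta\};Z\ne0\big]\le\int_0^1\min\{1,Ar^\beta/y\}\,dy\le Ar^\beta\big(1+\log_+(1/r)\big).$$
These rounds therefore contribute at most
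$$CTh^{1+\beta}\zeta^{\alpha-\beta}\log T\le CTm^{-(2+\alpha+\beta)/2}\log^2T\le Cm\log^2T .$$
The three earlier contributions are also $O(m\log^2T)$. ∎

**Corollary 3 (Hard users are rare).** *For every catalog, MaxInP+ has $R_T(\theta)=O_\theta(T^{2/5}\log^4T)$ for Lebesgue-almost every $\theta$. Moreover, for every $\gamma\in[2/5,1/2]$,*
$$\dim_H\{\theta:\Gamma(\theta)\ge\gamma\}\le d-5+2/\gamma .$$

*Proof.* Let $\pi$ be $\alpha$-spread. Apply Thm. 2 with $\beta=0$, Markov's inequality and Borel–Cantelli along $T=2^i$. Since $R_T$ is nondecreasing in $T$, we get $R_T(\theta)=O_\theta(T^{2/(4+\alpha)}\log^4T)$ for $\pi$-almost every $\theta$. The uniform distribution gives the first claim.

Suppose the second claim fails. Then the Borel set $\{\Gamma\ge\gamma\}$ has dimension greater than $d-1+\alpha$ for some $\alpha\in(2/\gamma-4,1)$. By Frostman's lemma [13, Thm. 8.8], it carries a probability measure giving every ball of radius $r$ mass $O(r^{d-1+\alpha})$. This measure is $\alpha$-spread by Remark 1. Thus $\Gamma\le2/(4+\alpha)<\gamma$ almost everywhere under it, a contradiction. ∎

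### 3.2 Algorithm-2: Scalewise-Duel

**Main Idea.** Only pairs at distance about $T^{-1/5}$ are critical. At $2^j$ times that distance, the cost falls geometrically in $j$. We keep one estimator per distance scale and use the confidence multiplier $j+1$, which does not involve $T$. Different scales may produce cyclic comparisons, which we resolve by reachability.

**Algorithm 2: Scalewise-Duel**

Play $n=\lceil T^{2/5}\rceil$ random duels and put them in each of the data sets $\phi^0,\phi^1,\dots$. The *scale* of a difference $z$ is the least integer $j\ge0$ with $\|z\|\le2^j/\sqrt n$. In each later round:

1. Let $\hat\theta^j$ and $V^j$ be the MLE and design matrix of $\phi^j$. For $z$ of scale $j$, put $w(z)=\|z\|_{(V^j)^{-1}}$.
2. Call a pair with difference $z$ of scale $j$ *open* if $w(z)>2^{j/3}/n$ and $|z^\top\hat\theta^j|\le(j+1)w(z)$.
3. Draw an arc $x\to y$ if the pair is open, or if $(x-y)^\top\hat\theta^j\ge0$ for its scale $j$. Let $\mathcal C_t$ be the set of items from which all items are reachable.
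4. If $\mathcal C_t$ contains an open pair, play one maximizing $(j+1)w(z)$ and add it to its $\phi^j$. Otherwise play $(x,x)$ for any $x\in\mathcal C_t$.

Every two items are joined by an arc. The graph therefore has a Hamiltonian path, and $\mathcal C_t$ is nonempty.

**Theorem 4 (Regret of Scalewise-Duel).** *For every catalog, $\bar R_T\le CT^{2/5}$, where $C$ depends only on $d,K,\lambda$.*

*Proof.* The initial rounds cost at most $2n$. Failure of the event in Lem. 1(d) for these rounds costs at most $2Tde^{-\lambda n/32}\le C$. Condition on all context sets and assume that event. If $V_0$ is the initial design matrix, then at all later times
$$w(z)\le\|z\|_{V_0^{-1}}\le C\|z\|/\sqrt n.\tag{2}$$

*Part 1: total width.* Suppose $N_j$ open pairs of scale $j$ are played, and let $L^j$ be the final value of $\log(\det V^j/\det V_0)$. Lem. 1(b) and (2) give
$$N_j2^{2j/3}/n^2\le3L^j,\qquad L^j\le d\log(1+CN_j4^j/n^2).$$
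Hence $L^j\le d\log(1+C2^{4j/3}L^j)$, which implies $L^j\le C(j+1)$.

Let $v_t=(j+1)w(z_t)$ when an open pair of scale $j$ is played, and $v_t=0$ otherwise. Open pairs satisfy $w\le n2^{-j/3}w^2$. By Lem. 1(b),
$$\sum_tv_t\le\sum_j3(j+1)L^j\,n2^{-j/3}\le Cn.\tag{3}$$

*Part 2: estimation error.* Let $W_j$ be the maximum over rounds of $\|\hat\theta^j-\theta\|_{V^j}$. Split the noise sum in Lem. 1(c) into its initial and later parts.

The initial design is fixed by our conditioning. Each coordinate of $V_0^{-1/2}\sum_{i\le n}\xi_iz_i$ is therefore $\frac12$-sub-Gaussian, and $V^j\succeq V_0$. The later part is bounded by Lem. 1(a) with $U_0=V_0$. Together with Part 1, this gives, for every $\theta$ and $y\ge0$,
$$\Pr\big(W_j>C\sqrt{j+1+y}\big)\le e^{-y}.$$

For a sufficiently large constant $C$, define
$$H_j=CW_j\big(2^{-2j/3}+\mathbf 1(W_j>j+1)\big).$$
This is increasing in $W_j$. By the tail bound, it is stochastically dominated by a variable $\bar H_j$ whose law does not depend on $\theta$, with
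$$\mathbf E\bar H_j^2\le C(j+1)2^{-4j/3}+Ce^{-j^2/C}\le C2^{-j}.\tag{4}$$

*Part 3: one round.* Let $x$ be a played item and $x^*$ a best item. There is a simple path from $x$ to $x^*$ whose open pairs all lie in $\mathcal C_t$. Indeed, if $x^*\in\mathcal C_t$, every path to $x^*$ stays in $\mathcal C_t$. Otherwise there is no arc $x^*\to x$, so $x\to x^*$ is an arc and that pair is not open.

Consider an arc $y\to y'$ on this path, with $z=y'-y$ of scale $j$ and $\theta^\top z>0$. There are three cases.

- The pair is open and $W_j\le j+1$. Then $\theta^\top z\le2(j+1)w(z)\le2v_t$.
- The pair is open and $W_j>j+1$. Then $\theta^\top z\le2W_jw(z)$.
- The pair is not open. Then $z^\top\hat\theta^j\le0$, so $\theta^\top z+|z^\top\hat\theta^j|\le W_jw(z)$. By Step 2, either $w(z)\le2^{j/3}/n$ or $W_j>j+1$.

In the last two cases, $\theta^\top z\le\|z\|H_j/\sqrt n$. This follows from (2) and, for $j\ge1$, from $\|z\|>2^{j-1}/\sqrt n$. Summing along the path gives
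$$r_t\le2Kv_t+\sum_z|\theta^\top z|\,\mathbf 1\big(|\theta^\top z|\le\|z\|H_{j(z)}/\sqrt n\big),$$
where the sum is over the pairs of $\mathcal S_t$ and $j(z)$ is the scale of $z$.

For uniform $\theta$ and $z\neq0$, the variable $|\theta^\top z|/\|z\|$ has density at most $C$. By (4), each summand has mean at most
$$C\|z\|\int_0^\infty y\Pr(\bar H_j\ge y\sqrt n)\,dy\le\frac{C\|z\|2^{-j}}n\le Cn^{-3/2}.$$
With (3), we obtain $\bar R_T\le C(n+Tn^{-3/2})\le CT^{2/5}$. ∎

## 4 Lower Bound for Subsetwise Feedback (any $q$)

**Main Idea.** We build the catalog from small ladders, each with two horizontal rails. A ladder of height about $\varepsilon$ contains pairs whose order depends on the slope $\theta[2]/\theta[1]$ to precision $\varepsilon$. Its items lie near a grid, so most users see no cross-rail gap much below $\varepsilon^2$. Such a duel also carries only about $\varepsilon^2$ information on the slope. Information thus costs roughly one unit of regret per unit at every scale.

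### 4.1 The Construction

**Users.** Fix $\alpha\in[0,1]$ and bases $b_k\ge3^k$ that are powers of $3$. The *standard* bases are $b_k=3^k$. Other bases will be used only when $\alpha=1$. Put $\varepsilon_0=1$ and
$$\varepsilon_k=\frac1{b_1\cdots b_k},\qquad\delta_k=3^{-k-1}\varepsilon_k,\qquad n_k=\min\Big\{\lceil2b_k^\alpha\rceil,\frac{b_k-1}2\Big\}.$$

Draw independent digits $a_k$, uniform on the integers with $\frac123^{-k}b_k<|a_k|\le n_k$. Set $\tau=\sum_ka_k\varepsilon_k$ and $\tau_k=\sum_{i\le k}a_i\varepsilon_i$. We have $\sum_{i>k}\frac{b_i-1}2\varepsilon_i=\varepsilon_k/2$ and $|a_{k+1}|\ge(3^{-k-1}b_{k+1}+1)/2$. Therefore $|\tau|\le\frac12$ and
$$\delta_k/2\le|\tau-\tau_k|=\operatorname{dist}(\tau,\varepsilon_k\mathbb Z)\le\varepsilon_k/2.\tag{5}$$

Independently draw $\theta[1]$ uniformly from $[0.5,0.6]$, and the last $d-2$ coordinates uniformly from the centered ball of radius $\frac12$. Set $\theta[2]=\tau\theta[1]$, and let $\pi$ be the law of $\theta$.

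Let $\theta^{(k)}$ be obtained by negating all digits after the $k$-th. It also has law $\pi$. It differs from $\theta$ only in the second coordinate, by at most $\varepsilon_k$.

**Catalog.** Fix decreasing heights $\ell_k$ and positive integers $M_k$ with $M_k\ell_k\le2^{-k-4}$.

With probability $6/7$, an item is a *filler*. It is uniform on the ball of radius $\frac14$ around $-\frac34e_1$ inside the hyperplane $x[2]=0$.

With probability $8^{-k}$, for $k\ge1$, it has *level* $k$ and equals
$$\Big(2^{-k}\big(1+\tfrac m{4M_k}\big)+\ell_k\big(\rho+\tfrac{\delta_k}4u\big)\Big)e_1+\ell_kv\,e_2 .$$
Here $\rho=\sum_{i\le k}c_i\varepsilon_i$. The following variables are independent and uniform: the *ladder* $m\in\{0,\dots,M_k-1\}$, the *rail* $v\in\{0,1\}$, the offset $u\in[0,1]$, and the digits $c_i\in\{-n_i,\dots,n_i\}$.

**Lemma 5 (Spread).** *The measure $\pi$ gives every ball of radius $r$ mass $O(r^{d-1+\alpha})$, and it has bounded density if $\alpha=1$. For standard bases, $0\le\beta\le\alpha$, and*
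$$\ell_k=2^{-k-4}\varepsilon_k,\qquad M_k=\lceil\varepsilon_k^{-\beta}\rceil,\tag{6}$$
*the catalog is $\beta$-spread.*

The proof is in Appendix B. In the next two lemmas, $\theta$ is any user constructed above, and $Y_t=\max_{x,y\in\mathcal X_t}|x[2]-y[2]|$.

**Lemma 6 (Price of information).** *In every round, either $r_t\ge Y_t/(2q)$, or there is a level $j$ with $Y_t=\ell_j$ and $r_t\ge Y_t\delta_j/(8q)$.*

*Proof.* Assume $Y_t>0$, and let $z$ be the difference of a pair attaining $Y_t$. The worse item of this pair has gap at least $|\theta^\top z|$, so $r_t\ge|\theta^\top z|/q$.

Fillers have score at most $-\frac18$, and ladder items have nonnegative score. If the pair contains a filler, the other item is in a ladder, and $|\theta^\top z|\ge\frac18\ge Y_t$.

The ladders of level $j$ are horizontally at least $2\ell_j$ apart, with first coordinates in $2^{-j}[\frac{15}{16},\frac54]$. So if the items lie in different ladders, of levels $j\le j'$, then $|z[1]|\ge2\ell_j\ge2Y_t$. This gives $|\theta^\top z|\ge Y_t/2$.

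Otherwise the items lie on opposite rails of one ladder, of some level $j$. Then $Y_t=\ell_j$ and, up to sign,
$$\theta^\top z=\theta[1]\,\ell_j\big(\tau-(\rho_{\rm lower}-\rho_{\rm upper})+\omega\big),\qquad|\omega|\le\delta_j/4.\tag{7}$$
Since $\rho_{\rm lower}-\rho_{\rm upper}\in\varepsilon_j\mathbb Z$, (5) gives $|\theta^\top z|\ge\ell_j\delta_j/8$. ∎

**Lemma 7 (Two close users).** *If $q\varepsilon_k^2\sum_{t\le T}\mathbf E_\theta Y_t^2\le4$, then*
$$R_T(\theta)+R_T(\theta^{(k)})\ge e^{-Ck}\,T\ell_k\varepsilon_k^{1+\alpha}/M_k,$$
*where $C$ depends only on $K$.*

*Proof.* Shifting the scores of a softmax law $p$ by a vector $\Delta$ produces KL divergence $\log\mathbf E_pe^\Delta-\mathbf E_p\Delta$. By Hoeffding's lemma, this is at most $(\max\Delta-\min\Delta)^2/8$. A ranking consists of at most $q$ softmax choices.

By the chain rule, the histories under $\theta$ and $\theta^{(k)}$ have KL divergence at most $\frac q8\varepsilon_k^2\sum_t\mathbf E_\theta Y_t^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$.

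Let $F_t$ be the following event. The first two items lie on the lower and upper rail of one level-$k$ ladder, they satisfy $\rho_{\rm lower}-\rho_{\rm upper}=\tau_k$, and all other items are fillers. Two independent copies of $c_i$ differ by $a_i$ with probability at least $\frac1{2(2n_i+1)}\ge b_i^{-\alpha}/14$. Hence
$$\Pr(F_t)\ge f:=(6/7)^{K-2}\,64^{-k}\,14^{-k}\,\varepsilon_k^\alpha/(4M_k).$$

On $F_t$, (5) and (7) show that the two users order these two items oppositely, each with gap at least $g=\ell_k\delta_k/8$. Fillers have gap at least $\frac18\ge g$ for both. Thus the two regrets of any list sum to at least $g$.

The context is independent of the past, and the two laws of the past have common mass at least $\frac12$. The two expected regrets in round $t$ therefore sum to at least $fg/2$. Summing over $t$ proves the lemma. ∎

### 4.2 Regret Lower Bound

**Theorem 8.** *The following hold for all $2\le q\le K$, against all algorithms, even those given $\mathcal P$, $T$ and full rankings.*

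*(i) For $0\le\beta\le\alpha\le1$, there are a $\beta$-spread catalog and an $\alpha$-spread $\pi$ such that, for all large $T$,*
$$\pi\big\{R_T(\theta)\ge T^{\gamma(\alpha,\beta)}e^{-C\sqrt{\log T}}\big\}\ge\tfrac12 .$$
*For $\alpha=1$, the users with $\Gamma(\theta)\ge2/(5+\beta)$ have positive Lebesgue measure.*

*(ii) For every $\gamma\in[2/5,1/2]$, there is a catalog on which $\dim_H\{\Gamma\ge\gamma\}\ge d-5+2/\gamma$.*

*(iii) For every positive function $\psi(T)\to0$, there is a catalog on which*
$$\limsup_{T\to\infty}\frac{\bar R_T}{\psi(T)T^{2/5}}=\infty .$$

*Proof.* Use the parameters (6). They satisfy $M_k\ell_k\le 2^{-k-4}$ because $1/\varepsilon_k$ is an integer. Since $8\ell_j/\delta_j\le3^{j+1}$, Lem. 6 gives, for every $k$,
$$Y_t^2\le9^kq\,r_t+\varepsilon_{2k}^2 .$$
The last term covers the levels $j\ge2k$.

Suppose $T\varepsilon_{2k}^2\le1$ and $q\varepsilon_k^2\le1$. Then either $R_T(\theta)\ge9^{-k}q^{-2}\varepsilon_k^{-2}$, or Lem. 7 applies. In both cases
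$$\max\{R_T(\theta),R_T(\theta^{(k)})\}\ge L:=e^{-Ck}\min\{\varepsilon_k^{-2},\,T\varepsilon_k^{2+\alpha+\beta}\},$$
where $C$ depends only on $K$. Both users have law $\pi$, so
$$\pi\{R_T\ge L\}\ge\tfrac12.\tag{8}$$

(i) Use standard bases, so that $\varepsilon_k=3^{-k(k+1)/2}$ and $\varepsilon_{2k}\le\varepsilon_k^3$. Let $k$ be the least index with $T\varepsilon_k^{4+\alpha+\beta}\le1$. Both conditions above hold for large $T$. Moreover,
$$k=O(\sqrt{\log T}),\qquad\varepsilon_k^{-2}\ge T^{\gamma(\alpha,\beta)},\qquad T\varepsilon_k^{4+\alpha+\beta}\ge3^{-6k}.$$
Now (8), Lem. 5 and Remark 1 give the first claim. By the reverse Fatou lemma,
$$\pi\{\Gamma\ge\gamma(\alpha,\beta)\}\ge\tfrac12.\tag{9}$$
When $\alpha=1$, $\pi$ has a density, which gives the second claim.

(ii) Take $\alpha=2/\gamma-4$ and $\beta=0$. By (9) and Lem. 5, any cover of $\{\Gamma\ge\gamma\}$ by balls of radii $s_i$ satisfies $\sum_is_i^{d-1+\alpha}\ge1/C$. The dimension is therefore at least $d-1+\alpha$.

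(iii) Take $\alpha=1$ and $\beta=0$. Choose the bases successively so large that $\varepsilon_k\le\varepsilon_{k-1}^3$ and $\psi(\varepsilon_k^{-5})\le e^{-k^2}$. For large $k$, (8) applies at $T=\varepsilon_k^{-5}$. Since $\pi$ has bounded density, $\bar R_T\ge e^{-Ck}T^{2/5}$ at these horizons. The ratio in (iii) is then at least $e^{k^2-Ck}$. ∎

## 5 Suboptimality of MaxInP and Sta′D

Call an algorithm *cautious* on a catalog if
$$Q_T:=\sup_{\theta\in\mathbb B}\mathbf E_\theta\sum_{t\le T}r_t^2\le(\log T)^{O(1)}.$$

By (1) and Lem. 1(b), Algorithm 1 without Step 1 is cautious. The estimates in [1] give the same property for both original algorithms, run with failure probability $1/T$ on a catalog with nonsingular $B$:

- For MaxInP, the proof of [1, Thm. 3] gives $r_t\le2\eta\|z_t\|_{V_t^{-1}}$ after $O(\log T)$ initial rounds, with $\eta^2=O(\log T)$. Lem. 1(b) then applies.
- For Sta′D, by [1, Lems. 6 and 7], each of the $O(\log T)$ stages $s$ has $\tilde O(4^s)$ rounds of regret $O(2^{-s})$. All other rounds after initialization have regret $O(T^{-1/2})$.

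**Theorem 9.** *There are a catalog with nonsingular $B$ and a constant $c>0$ with the following property. For every cautious algorithm and all large $T$, a fraction at least $c$ of the users in $\mathbb B$ satisfy*
$$R_T(\theta)\ge\sqrt T\,e^{-C(\log T)^{2/3}}.$$

*Proof.* Use $\alpha=1$, standard bases, $M_k=1$ and $\ell_k=2^{-k^3-4}$. The support affinely spans $\mathbb R^d$, so $B$ is nonsingular.

Let $J$ be the least index with $T\ell_J^2\le1$, and put $k=J+1$. Then $k=\Theta((\log T)^{1/3})$. Since $\delta_j=\varepsilon_{j+1}$, Lem. 6 gives
$$Y_t^2\le64q^2\varepsilon_J^{-2}r_t^2+\ell_J^2 .$$
Consequently
$$q\varepsilon_k^2\sum_t\mathbf E_\theta Y_t^2\le64q^39^{-k}Q_T+q\varepsilon_k^2\longrightarrow0,$$
and Lem. 7 applies for large $T$.

By the choice of $J$, we have $\ell_k\ge2^{-6k^2}\ell_{k-2}>2^{-6k^2}T^{-1/2}$. Hence $R_T(\theta)+R_T(\theta^{(k)})\ge e^{-Ck^2}\sqrt T$. As in (8), the claimed bound holds on a set of $\pi$-measure at least $\frac12$. Finally, $\pi$ has bounded density. ∎

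## 6 Conclusion and Future Scopes

For a fixed catalog and a typical user, the best regret rate valid for all catalogs is $T^{2/5}$. Duels attain it, and larger subsets or rankings do not improve it. Attaining it requires comparisons that cautious algorithms avoid.

Two questions remain open. Our constants depend on $d$, $K$ and $\lambda$, and we have not determined the optimal dependence. Also, for $\beta>\alpha$, Thm. 2 gives the exponent $1/(2+\alpha)$, but our lower bound does not cover this range. Sharper projection theorems may improve it there.

## A Appendix for Sec. 3: Proof of Lem. 1

(a) This is [14, Thm. 1], since $\xi_i$ is conditionally $\frac12$-sub-Gaussian.

(b) Let $y_i=\|z_i\|^2_{U_{i-1}^{-1}}\le4$. Then $L_n=\sum_{i\le n}\log(1+y_i)$, and $y\le3\log(1+y)$ on $[0,4]$.

(c) Put $\Delta=\hat\theta-\theta$. Since $\sigma'\ge\frac1{10}$ on $[-2,2]$, Taylor's theorem and the optimality of $\hat\theta$ give
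$$\tfrac1{20}\sum_i(\Delta^\top z_i)^2\le\Delta^\top\sum_i\xi_iz_i .$$
As $\|\Delta\|\le2$, we get $\|\Delta\|_{U_n}^2\le4+20\|\Delta\|_{U_n}\|\sum_i\xi_iz_i\|_{U_n^{-1}}$. Solving this inequality proves the claim.

(d) Apply the matrix Chernoff bound [15, Thm. 1.1] on the range of $B$. The summands $z_iz_i^\top$ have norm at most $4$, and their expected sum has smallest eigenvalue $\lambda m$ there. The smallest eigenvalue of their sum is thus below $\lambda m/2$ with probability at most $de^{-\lambda m/32}$. ∎

## B Appendix for Sec. 4: Proof of Lem. 5

**Users.** Suppose $\alpha=1$. Each value of $\tau_k$ has probability $\varepsilon_k/\prod_{i\le k}(1-3^{-i})\le2\varepsilon_k$. Letting $k\to\infty$ shows that $\tau$ has density at most $2$.

Suppose $\alpha<1$. Then $2n_i\ge4b_i^\alpha$ for large $i$. Each value of $\tau_k$ therefore has probability at most $C4^{-k}\varepsilon_k^\alpha\le C\varepsilon_{k+1}^\alpha$. By (5), an interval of length $r\in(\varepsilon_{k+1},\varepsilon_k]$ is compatible with at most three values of $\tau_k$. It thus contains $\tau$ with probability $O(r^\alpha)$.

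In both cases, $\pi$ is a bi-Lipschitz image of the product of the law of $\tau$ and a bounded density on $\mathbb R^{d-1}$. This proves the claims about $\pi$.

**Catalog.** Condition on level $k$, and let $X=\rho+\delta_ku/4$. For $0\le j\le k$, each value of $\rho_j=\sum_{i\le j}c_i\varepsilon_i$ has probability $\prod_{i\le j}(2n_i+1)^{-1}\le\varepsilon_j^\alpha$. Also $|X-\rho_j|\le\varepsilon_j$. An interval of length $y$ therefore contains $X$ with probability at most

- $4\varepsilon_j^\alpha$, if $y\in(\varepsilon_{j+1},\varepsilon_j]$ for some $j\le k$;
- $4\varepsilon_k^\alpha\min\{1,4y/\delta_k\}$, if $y\le\varepsilon_{k+1}=\delta_k$.

Both bounds are at most $C3^ky^\alpha\le C3^ky^\beta$.

Now consider the first coordinate of a level-$k$ item, and an interval of length $r\le1$.

- If $r\le\ell_k$, the interval meets at most one ladder. Its mass is at most $C3^k(r/\ell_k)^\beta/M_k\le C6^kr^\beta$.
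- If $r>\ell_k$, it meets at most $2+2^{k+2}M_kr$ ladders. Its mass is at most $2\varepsilon_k^\beta+2^{k+2}r\le C2^kr^\beta$.

The filler distribution gives each ball of radius $r$ mass $O(r)$, and $\sum_k8^{-k}6^k<\infty$. Hence $\mathcal P$ gives every ball of radius $r$ mass $O(r^\beta)$. Conditioning on one of the two items yields $\Pr(\|Z\|\le r)=O(r^\beta)$. ∎
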